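\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\St}{\mathsf{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\edom}{edom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the undecidability of quasimonotone extension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a finite operator has a quasimonotone extension with a non-zero value at every point of a given set. For a single point, the quasimonotone polar gives the answer. We first prove that, for a certain fixed polytope, the question is undecidable. Next, we consider extensions to the whole space, and show that the extendable operators with nineteen points in $\R^9$ form a set from which the integers are first-order definable. Both results carry over to demand functions satisfying the weak axiom of revealed preference.
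\end{abstract}

\section{Introduction}

Maximal quasimonotone operators were studied by Aussel and Eberhard~\cite{AE} and by Bueno and Cotrina~\cite{BC}, with the theory of monotone operators as a model. The quasimonotone polar of~\cite{BC} tells which single pair can be added to an operator, and Zorn's Lemma provides maximal extensions. However, a pair $(x,0)$ can always be added and carries no information. The theory therefore needs a criterion for the existence of an extension with non-zero values throughout a given set.

The neighbouring classes have extension theorems. A finite monotone operator has a monotone extension defined everywhere, by the theorem of Debrunner and Flor~\cite{DF}. For cyclic conditions there is Afriat's theorem~\cite{Af}, and De Pascale and Pegon~\cite{DP} recently proved that every cyclically quasimonotone operator on a separable Banach space lies in the normal cone operator of a quasiconvex function.

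For quasimonotone operators only partial answers are known. A first obstruction is the failure of proper quasimonotonicity~\cite{DH}, a notion which John~\cite{J1} linked to Minty variational inequalities. In consumer theory, where the question is whether finitely many observations come from a demand function obeying the weak axiom, it is sufficient that the data become monotone after rescaling~\cite{J2}. Aguiar, Hjertstrand, Serrano and Evren~\cite{AHSE} rationalize all data obeying the weak generalized axiom, but their preferences may give empty demand at other prices.

We show that no effective criterion exists. Our main result, Theorem~\ref{teo:A}, states that extension to a polytope is undecidable, even when the polytope and the number of points of the operator are fixed.

In that theorem the points of the operator lie outside the polytope. Extension to the whole space is more rigid and needs a different construction. In Theorem~\ref{teo:B} we prove that the integers can be defined from the set of operators which extend to $\R^9$. Hence this set is not described by any finite system of polynomial inequalities, with or without auxiliary unknowns. We do not settle whether extension to the whole space is itself decidable.

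Several tools are borrowed. Simulating machines by piecewise affine maps of the plane is a standard idea~\cite{KCG}. The differential test for pseudomonotonicity can be found in~\cite{CF}. Monotonicity along the kernel of a skew form, used in Section~\ref{sec:oct}, is a variant of horizontal monotonicity in the Heisenberg group~\cite{CP}.

\section{Preliminary definitions and notations}

We work in finite-dimensional real affine spaces. An \emph{operator} $T$ is a set of pairs $(x,x^*)$, where $x$ is a point and $x^*$ is a linear form on directions. The \emph{affine function} of the pair is $y\mapsto\inner{y-x}{x^*}$. The operator is
\begin{enumerate}
\item \emph{quasimonotone} if $\inner{y-x}{x^*}>0$ implies $\inner{y-x}{y^*}\geq0$, for $(x,x^*),(y,y^*)\in T$;
\item \emph{pseudomonotone} if $\inner{y-x}{x^*}\geq0$ already implies this;
\item \emph{properly quasimonotone} if $\min_i\inner{x-x_i}{x_i^*}\leq0$, for every finite family $(x_i,x_i^*)\in T$ and $x\in\co\{x_i\}$.
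\end{enumerate}
The \emph{polar} $T^\nu$ consists of the pairs which form a quasimonotone operator with each pair of $T$. We denote by $\edom(T)$ the set of points where $T$ has a non-zero value.

\begin{definition}
$T$ \emph{extends to} a set $K$ if $K\subset\edom(S)$ for some quasimonotone, or equivalently some maximal quasimonotone, operator $S\supset T$.
\end{definition}

A \emph{field} $G$ is a single-valued operator. We write $G(v)=\inner{v}{G(x)}$, and in estimates fields are evaluated at $(x,v)$. The \emph{strain} of $G$ is
\[
\St G(x,v)=\frac{d}{dt}\inner{v}{G(x+tv)}\Big|_{t=0}.
\]
Inequalities for the strain of a Lipschitz field are meant for almost every $x$.

For affine functions $f,h$ let $f\wedge h=f\,dh-h\,df$. Its value at $(x,y-x)$ is $f(x)h(y)-h(x)f(y)$. Its value at $(x+tv,v)$ does not depend on $t$, so
\begin{equation}\label{eq:wedge}
\St(\varphi\,f\wedge h)=d\varphi(v)\,(f\wedge h)(v)
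\end{equation}
for every smooth function $\varphi$. We write $A\lesssim B$ if $A\leq CB$ for a constant $C$, and $A\asymp B$ if also $B\lesssim A$.

We use two classical results. There is a two-counter machine for which it is undecidable whether it halts when started with counters $(m,0)$~\cite{Mi}. A set defined by a first-order formula over $(\R,+,\cdot,<)$ is semialgebraic, by the Tarski--Seidenberg theorem~\cite{vdD}.

\section{On extensions to a polytope}

\subsection{Constraints imposed by the polar}

Let $K_0$ be a polytope with interior in a space $X_0$. Consider finitely many \emph{constraints} $(\ell_j,a_j,c_j)$, $1\leq j\leq J$, where $\ell_j$ is affine and non-negative on $K_0$, $a_j\in X_0$ and $c_j\in\R$. A field $G$ on $K_0$ is \emph{admissible} if
\[
\inner{x-a_j}{G(x)}\geq c_j\quad\text{whenever }\ell_j(x)=0 .
\]
For $L\geq1$, it is \emph{$L$-admissible} if $|G|\leq L$ and $\inner{x-a_j}{G(x)}\geq c_j-L\ell_j(x)$ on $K_0$.

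The next lemma imposes each constraint by a cyclic triple of points. Such triples are the usual examples of quasimonotone operators that are not properly quasimonotone.

\begin{lemma}\label{lem:real}
From rational $K_0$, constraints and $L$, one can compute a rational polytope $K$ with interior and a finite rational pseudomonotone operator $T$, in the space $X_0\times\R\times(\R^2)^J$ with coordinates $(x,\tau,w)$, such that:
\begin{enumerate}
\item if $G$ is monotone and $L$-admissible, then $T\cup(G+d\tau)|_K$ is pseudomonotone;
\item if $T$ extends to $K$, then there is an admissible pseudomonotone field on $K_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the $j$-th copy of $\R^2$ take three spanning rational vectors $w_{jk}$, $k\in\Z/3\Z$, with sum zero. Put
\[
y_{jk}=(a_j,c_j,w_{jk}),\qquad f_{jk}=\tau-4L\ell_j(x)+\pi_{jk}(w).
\]
The linear form $\pi_{jk}$ is determined by $f_{jk}(y_{jk})=0$ and by $f_{jk}(y_{il})=-1$ for all other $(i,l)$ with $l\neq k+1$. These are two conditions in each copy of $\R^2$. Let
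\[
K=\{(x,\tau,w): x\in K_0,\ 0\leq\tau\leq1,\ \|w\|_\infty\leq\varepsilon\tau\},
\]
with $\varepsilon$ so small that all $|\pi_{jk}|\leq\tau$ on $K$.

The operator $T$ consists of the pairs $(y_{jk},df_{jk})$ and of some pairs $(b,d\tau)$. The points $b$ lie at height $\tau=-R$, below the vertices of a simplex of the $(x,w)$-space which contains $K_0\times\{0\}$ in its interior. Take $R$ so large that all $f_{jk}(b)<0$, and that $\inner{y-b}{x^*+d\tau}>0$ for $y\in K$ and all forms $x^*$ on $X_0$ with $|x^*|\leq L$.

Two pairs are pseudomonotonically related if the affine function of one is negative at the other point, or if both such values are non-positive. Since $l=k+1$ and $k=l+1$ are incompatible, $T$ is pseudomonotone.

{\it 1.} It only remains to compare $y_{jk}$ with a point $y=(x,\tau,w)\in K$ where $f_{jk}(y)\geq0$. Then $4L\ell_j(x)\leq2\tau$, so
\[
\inner{y-y_{jk}}{G(x)+d\tau}\geq\tau-L\ell_j(x)\geq\tau/2.
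\]
This settles the case $\tau>0$. If $\tau=0$, we also have $f_{jk}(y)\leq0$.

{\it 2.} For $x\in K_0$ and $0<\tau\leq1$, choose a non-zero value $y^*$ of the extension at $y=(x,\tau,0)$. The inequalities $\inner{y-b}{y^*}\geq0$ bound $|y^*|$ by a fixed multiple of its $\tau$-component. Normalize this component to $1$, and call $G(x,\tau)$ the $X_0$-component. Let $G(x)$ be a cluster point of $G(x,\tau)$ as $\tau\downarrow0$.

If $\ell_j(x)=0$, then $f_{jk}(y)>0$, hence $\inner{y-y_{jk}}{y^*}\geq0$. Averaging over $k$ and letting $\tau\downarrow0$ shows that $G$ is admissible.

Suppose $\inner{x'-x}{G(x)}\geq0$, and fix $\tau'\in(0,1]$. For some $\tau>0$ we have $\inner{x'-x}{G(x,\tau)}+\tau'-\tau>0$. Quasimonotonicity gives $\inner{x'-x}{G(x',\tau')}\geq-\tau'$. Therefore $\inner{x'-x}{G(x')}\geq0$.
\end{proof}

\subsection{Counter machines}

Fix a two-counter machine as in Section~2, modified to empty its counters before halting. Draw it as a flow chart in which entering the node $i$ adds $d_i\in\{-1,0,1\}^2$ to the counters. A test is a node with two successors, one for each outcome. By inserting idle nodes, we arrange that the underlying undirected graph is simple and has degrees at most $3$. We also arrange that the initial node has just one link, outgoing, that the final node has just one link, incoming, and that $d_i=0$ at both.

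Let $\lambda<1$ be a rational number close to $1$. Counter values $k\in\Z^2$ are coded by the point $(\lambda^{2k_1},\lambda^{2k_2})$. Each node has a rectangle $P_i$, equal to $[0,1]^2$ except in the following cases.
\begin{itemize}
\item After a test, the side of the tested counter is $[\lambda,1]$ for the outcome ``zero'' and $[0,\lambda^2]$ for the outcome ``positive''.
\item At the initial node, $P_i=[\lambda^{2m+1},\lambda^{2m}]\times[\lambda,1]$, where $m$ is the input.
\item At the final node, $P_i=[\lambda,1]^2$.
\end{itemize}
A \emph{state} is a pair $(i,k)$ whose code lies in $P_i$. It has at most one successor, namely a state $(j,k+d_j)$ with $i\to j$. It is \emph{halting} if its run reaches the final node. Put
\[
M_i=\operatorname{diag}(\lambda^{2d_i}),\qquad\kappa_i=(\det M_i)^3,\qquad R_i=\tfrac25(I+\kappa_iM_i^{-2}).
\]

Let $X_0$ have coordinates $(\alpha_i,y_i)\in\R\times\R^2$, one pair for each node, with $\sum\alpha_i=1$. Let $p_i(s)$ be the point with $(\alpha_i,y_i)=(1,s)$ and all other coordinates zero. Set $K_0=\co\bigcup_ip_i(P_i)$. Then $p_i(P_i)$ is the face of $K_0$ where $1-\alpha_i$ vanishes.

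Write $\Phi(x,y)=\inner{y-x}{G(x)}$. Given $\eta>0$, we impose the following conditions for $x\in p_j(P_j)$ and each vertex $t$ of $P_j$:
\begin{align}
4\Phi(x,p_l(M_lt))-5\Phi(x,p_j(t))&\geq0,\label{eq:c1}\\
\Phi(x,p_l(M_lt))+\kappa_j\Phi(x,p_i(M_j^{-1}t))-\tfrac52\Phi(x,p_j(t))&\geq0,\label{eq:c2}\\
4\Phi(x,p_i(t))-5\Phi(x,p_j(t))&\geq\eta.\label{eq:c3}
\end{align}
Here \eqref{eq:c1} applies when $j$ is initial and $j\to l$, \eqref{eq:c2} applies to every path $i\to j\to l$, and \eqref{eq:c3} applies when $j$ is final and $i\to j$. In each line the coefficients have negative sum. Since $\Phi(x,\cdot)$ is affine, these are constraints in the above sense, with $\ell=1-\alpha_j$. By convexity, they hold for all $t\in P_j$ once they hold for the vertices.

\begin{lemma}\label{lem:halt}
If the machine halts on $m$, no admissible field is pseudomonotone.
\end{lemma}
\begin{proof}
Let $x_0,\dots,x_n\in K_0$ code the run. At $x=p_j(s)$ we take $t=s$, so that $\Phi(x,p_j(t))=0$. By \eqref{eq:c1}, $\Phi(x_0,x_1)\geq0$. Pseudomonotonicity gives $\Phi(x_1,x_0)\leq0$, and then \eqref{eq:c2} gives $\Phi(x_1,x_2)\geq0$. Continuing, we obtain $\Phi(x_n,x_{n-1})\leq0$, which contradicts \eqref{eq:c3}.
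\end{proof}

\begin{lemma}\label{lem:run}
There are rational $\lambda,\eta,L$, independent of $m$, such that a monotone, Lipschitz and $L$-admissible field exists whenever the machine does not halt on $m$.
\end{lemma}
\begin{proof}
Let $\psi$ be smooth, equal to $1$ on $[\lambda,1]$ and supported in $(\lambda^{3/2},\lambda^{-1/2})$. For a link $i\to j$ define on $[0,2]^2$
\[
u_{ij}(s)=-\eta\,(s_1s_2)^3\sum_k\psi(s_1\lambda^{-2k_1})\,\psi(s_2\lambda^{-2k_2}),
\]
summing over the $k$ for which $(i,k)$ or $(j,k+d_j)$ is a halting state. The bumps have disjoint supports, and their $r$-th derivatives in $s_1$ or $s_2$ are $O(s_1^{-r})$ or $O(s_2^{-r})$. Thus $\|u_{ij}\|_{C^2}\leq C(\lambda)\eta$.

A state with a successor is halting exactly when the successor is. Also, a bump vanishes on every $P_j$ which does not contain its code. Therefore
\begin{equation}\label{eq:match}
u_{jl}(s)=\kappa_j\,u_{ij}(M_j^{-1}s)\qquad(s\in P_j,\ i\to j\to l).
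\end{equation}

Put $A_i=\alpha_i\wedge y_i$, componentwise. For a link $i\to j$ abbreviate $\alpha=\alpha_i$, $\beta=\alpha_j$, $y=y_i$, $z=M_j^{-1}y_j$, $\mu=\alpha+\beta$, and
\[
\sigma=\frac{y+z}{\mu},\qquad D=\alpha\wedge z+\beta\wedge y,\qquad E=\alpha\wedge z-\beta\wedge y-2\sigma\,\alpha\wedge\beta .
\]
Define
\[
G=\sum_i\frac{R_iy_i}{\alpha_i}\cdot A_i+\sum_{i\to j}\Big(\sigma\cdot D+u_{ij}(\sigma)\,\alpha\wedge\beta+\tfrac12\nabla u_{ij}(\sigma)\cdot E\Big).
\]
On $K_0$ the gradient of $\sigma$ is $O(1/\mu)$, while the forms it multiplies have coefficients $O(\mu)$. The same applies to $y_i/\alpha_i$. So $G$ extends from the interior to a Lipschitz field on $K_0$, with bounds independent of $m$.

\emph{Monotonicity.} By \eqref{eq:wedge},
\[
\St G=\sum_i\frac{R_iA_i\cdot A_i}{\alpha_i^2}+\sum_{i\to j}\Big(d\sigma\cdot D+\tfrac12\nabla^2u_{ij}(\sigma)[d\sigma,E]\Big).
\]
Direct expansion gives
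\begin{equation}\label{eq:sig}
\mu^2d\sigma=D+A_i+M_j^{-1}A_j,\qquad\mu E=(\alpha-\beta)D+2\alpha M_j^{-1}A_j-2\beta A_i .
\end{equation}
Let $Q=\sum_i|A_i/\alpha_i|^2+\sum_{i\to j}|D/\mu|^2$. The Cauchy--Schwarz inequality and $ab\leq\frac{31}{32}a^2+\frac8{31}b^2$ yield
\[
d\sigma\cdot D\geq\tfrac1{32}|D/\mu|^2-\tfrac8{31}\big(|A_i/\alpha_i|^2+|M_j^{-1}A_j/\alpha_j|^2\big).
\]
Each node has at most three links, and $24/31<4/5$. Hence, for $\lambda$ close to $1$, the part of $\St G$ not involving the $u_{ij}$ is at least $cQ$, with $c>0$. By \eqref{eq:sig} the remaining part is $O(\eta Q)$. Thus $G$ is monotone for small $\eta$.

\emph{Admissibility.} Put $\hat u(s,t)=u(s)+\frac12\nabla u(s)\cdot(t-s)$. The definition of $G$ gives
\begin{align*}
\Phi(p_i(s),p_i(t))&=R_is\cdot(t-s),\\
\Phi(p_i(s),p_j(M_jt))&=s\cdot(t-s)+\hat u_{ij}(s,t),\\
\Phi(p_j(M_js),p_i(t))&=s\cdot(t-s)-\hat u_{ij}(s,t).
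\end{align*}
The left side of \eqref{eq:c2} is zero, by \eqref{eq:match} and the choice of $R_j$. The left side of \eqref{eq:c1} is $4\hat u_{jl}$, which vanishes because the initial state is not halting. The left side of \eqref{eq:c3} is $-4\hat u_{ij}$, where $u_{ij}=-\eta(s_1s_2)^3$ on $[\lambda,1]^2$. It exceeds $\eta$ for $\lambda$ close to $1$.

Finally, every $x\in K_0$ is within $C(1-\alpha_j)$ of $p_j(P_j)$. So $G$ is $L$-admissible for a fixed $L$.
\end{proof}

\begin{theorem}\label{teo:A}
There are integers $n,N$ and a rational polytope $K\subset\R^n$ with non-empty interior such that no algorithm decides whether a quasimonotone operator made of $N$ rational pairs extends to $K$.

This remains true under the promise that either the operator does not extend to $K$, or its union with some nowhere vanishing, monotone and Lipschitz field on $K$ is pseudomonotone.
\end{theorem}
\begin{proof}
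Apply Lemma~\ref{lem:real} to the constraints \eqref{eq:c1}--\eqref{eq:c3}. This computes $T_m$ and $K_m$ from $m$, with $n$ and $N$ fixed. By Lemmas~\ref{lem:halt} and~\ref{lem:run}, the first alternative holds if the machine halts on $m$, and the second holds otherwise.

The forms $\pi_{jk}$ depend only on $L$, $\eta$ and the $\alpha$-coordinates of the points $a_j$, so $\varepsilon$ is independent of $m$. Hence $K_m$ depends on $m$ only through the initial rectangle. Dividing one coordinate by $\lambda^{2m}$ turns $K_m$ into a fixed polytope $K$, and all the properties involved are affinely invariant.
\end{proof}

\begin{remark}
In these examples $K\subset\edom(T^\nu)$ always holds, so the polar does not detect the obstruction. Indeed, $f_{jk}>0$ at a point of $K$ forces $\ell_j<1/2$, so the triples of at most one node are active there. The field of Lemma~\ref{lem:run} always satisfies \eqref{eq:c2} and \eqref{eq:c3}, and it satisfies \eqref{eq:c1} when the $u_{ij}$ are replaced by zero.
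\end{remark}

\section{A field which is tight along an octagon}\label{sec:oct}

We now prepare the study of extensions to the whole space. Indices belong to $\Z/8\Z$, placed on a circle of length $8$. Two indices are \emph{apart} if their distance is at least $2$, and \emph{far} if it is at least $3$. Let
\[
H=\Big\{x\in\R^8:\sum x_i=1\Big\},\qquad K_\delta=\{x\in H:x_i\geq-\delta\text{ for all }i\},
\]
\[
o_i=e_i+\delta(2e_i-e_{i-1}-e_{i+1}),\qquad\theta=\sum_i(-1)^i\,x_i\wedge x_{i+2}.
\]
A direction $v$ is \emph{null} if $\theta(v)=0$. Shifting the indices only changes the sign of $\theta$.

The edges $[e_i,e_{i+1}]$ form an octagon $\Lambda$. These edges and the segments $[o_i,e_i]$ are called \emph{bars}. A pair $(x,v)$ is \emph{tight} if $v=0$, or $x$ lies on a bar parallel to $v$, or $x=e_i$ and $v$ is parallel to the plane through $e_{i-1},e_i,e_{i+1}$. Finally, let $\xi=(e_0+e_1)/2$ and
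\[
\Gamma_i=-\sum x_j\wedge x_k,
\]
the sum running over the far pairs in which $j$ is nearer than $k$ to $i-\frac14$.

\begin{proposition}\label{pro:oct}
For every small $\delta>0$ there is a Lipschitz field $\Psi$ on $K_\delta$ with $\Psi(o_i)=\Gamma_i(o_i)$, $\Psi(\xi)=\Gamma_0(\xi)$ and
\[
\St\Psi(x,v)\geq\omega(x,v)-C|\theta(v)||v|.
\]
Here $\omega\geq0$ is continuous, homogeneous of degree $2$ in $v$, and positive on pairs which are not tight.
\end{proposition}

We build one field inside the simplex and another near $\Lambda$, and then glue them. Put
\[
\rho=\Big(\sum_{j,k\text{ apart}}x_j^2x_k^2\Big)^{1/2},\qquad N=\sum_{j,k\text{ apart}}|x_jv_k|,
\]
with sums over ordered pairs. In the simplex, $\rho$ vanishes exactly on $\Lambda$. On bounded sets,
\begin{equation}\label{eq:rho}
|d\rho(v)|\lesssim N,\qquad\rho|v|\lesssim N.
\end{equation}
For the second bound, $|x_jx_kv_l|\lesssim N$ unless $l$ is adjacent to both $j$ and $k$. There is at most one such $l$, and $\sum v_l=0$.

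\subsection{Inside the simplex}

For a far pair write $\sigma=x_j+x_k$, $h=x_jx_k/\sigma$ and $\beta=x_j\wedge x_k$. Let $W=2-|x|^2$ and
\[
N'=\sum_{\{j,k\}\text{ far}}\Big(\frac{|x_jv_k|+|x_kv_j|}{\sigma}+h|v|\Big).
\]

\begin{lemma}\label{lem:far}
There is a smooth field $G$ on the open simplex with $\St G+\theta^2\gtrsim N^2+N'^2$, and with $|G-\Gamma_i|\lesssim\rho(N+N')$ where $x_i\geq2/5$.
\end{lemma}
\begin{proof}
For small $\kappa>0$ let
\[
G=\sum_{\{j,k\}\text{ far}}\Big(\frac{x_k-x_j}{\sigma}\beta+d\frac{h^2}{W}\Big)+\kappa\sum_id(x_{i-1}^2x_{i+1}^2).
\]
The Hessian of $h$ is $-2\beta^2/\sigma^3$, so a term of the first sum has strain
\[
\frac{2\beta^2}{\sigma^2}-\frac{4h\beta^2}{W\sigma^3}+\frac2W\Big(dh-\frac{h\,dW}{W}\Big)^2+\frac{2h^2|v|^2}{W^2}.
\]
Here $4h\leq\sigma$ and $1\leq W\leq2$. Moreover, $\beta/\sigma$ is the difference of $x_jv_k/\sigma$ and $x_kv_j/\sigma$, and $dh$ is a convex combination of them. So the first sum has strain $\gtrsim N'^2$.

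Put $\beta_i=x_{i-1}\wedge x_{i+1}$. Let $\Delta$ be the set of $j$ such that $x_j>x_k$ for every $k$ far from $j$. It contains no far pair, so it lies within three consecutive indices. For $j\notin\Delta$ we have $|v_j|+x_j|v|\lesssim N'$. Hence all the $\beta_i$ but at most one are $O(N')$, and the remaining one is $O(N'+|\theta|)$.

The Hessian of $x_{i-1}^2x_{i+1}^2$ is $3\,d(x_{i-1}x_{i+1})^2-\beta_i^2$. For small $\kappa$ we obtain
\[
\St G+\theta^2\gtrsim N'^2+\sum_i\big(\beta_i^2+d(x_{i-1}x_{i+1})^2\big)\gtrsim N'^2+N^2 .
\]

Now order each far pair as in $\Gamma_i$. Then $k$ is apart from $i$, so $h\leq x_k\lesssim\rho$ where $x_i\geq2/5$. The terms of $G-\Gamma_i$ are $2x_k\beta/\sigma$, $d(h^2/W)$ and $\kappa\,d(x_{l-1}^2x_{l+1}^2)$. Each is $O(\rho(N+N'))$.
\end{proof}

\subsection{Near the octagon}

Consider the edge $[e_0,e_1]$, and put
\[
a=x_0-x_4,\quad b=x_1-x_5,\quad p=x_2-x_6,\quad q=x_7-x_3 .
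\]
For a linear form $f$ let $A_f=f\wedge b$ and $B_f=a\wedge f$, and let $\varrho=a\wedge b$. Expanding, we find
\begin{equation}\label{eq:pl}
\theta=B_p-A_q,\qquad f\varrho=aA_f+bB_f,\qquad\varrho\,(f\wedge f')=A_fB_{f'}-A_{f'}B_f .
\end{equation}
Also,
\[
\Gamma_1-\Gamma_0=2(x_7\wedge x_2+x_6\wedge x_2+x_6\wedge x_3)=2\,q\wedge p+\Gamma',
\]
where $\Gamma'$ is a combination of wedges of $x_3$ or $x_6$ with $p,q,x_3,x_6$. Define
\[
\phi=\frac{b^4}{a^4+b^4},\quad P=\frac{(bq-ap)(b^2B_q+a^2A_p)}{a^4+b^4},\quad J_f=\frac{f\,(bB_f-aA_f)}{a^2+b^2},
\]
and, for a large constant $E$,
\[
L_0=E\sum_{j=3}^6J_{x_j}+\begin{cases}\Gamma_0+\phi\,(\Gamma_1-\Gamma_0)+2P,&a,b>0,\\\Gamma_0+2J_p,&b\leq0<a,\\\Gamma_1+2J_q,&a\leq0<b.\end{cases}
\]
The formulas agree on $b=0$ and on $a=0$, so $L_0$ is locally Lipschitz. They are symmetric in the two ends of the edge. Define $L_i$ by shifting indices, and put
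\[
Y_i=\sum_{j\text{ apart from }i}(|v_j|+|x_j||v|).
\]

\begin{lemma}\label{lem:edge}
On bounded sets where $\max(a,b)\geq1/4$, and for null $v$:
\begin{enumerate}
\item if $a,b>0$, then $\St L_0\gtrsim a^3b^3\sum_f(A_f^2+B_f^2)$, with $f\in\{p,q,x_3,\dots,x_6\}$;
\item $\St L_0\geq-C|b|Y_0^2$ if $b<0$, and $\St L_0\geq-C|a|Y_1^2$ if $a<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
On a null line, \eqref{eq:pl} gives $(bq-ap)\varrho=b^2B_q-a^2A_p$. Therefore
\[
\varrho P=\phi\,(A_p^2+B_q^2)-A_p^2,\qquad\varrho J_f=\frac{b^2}{a^2+b^2}(A_f^2+B_f^2)-A_f^2 .
\]
All wedges are constant along the line, and $d\phi=w\varrho$ with $w=4a^3b^3/(a^4+b^4)^2$. Differentiating, and arguing by continuity when $\varrho=0$, we get
\[
\St P=w(A_p^2+B_q^2),\qquad\St J_f=\frac{2ab}{(a^2+b^2)^2}(A_f^2+B_f^2).
\]
This proves item {\it 2}. Since $A_q=B_p$, we also have
\[
\St(2P+2\phi\,q\wedge p)=2w\,(A_p^2+B_q^2-A_pB_q+B_p^2),
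\]
and the quadratic form in parentheses is positive definite. Finally, $\St(\phi\Gamma')=w\varrho\Gamma'$. By \eqref{eq:pl}, every term of $\varrho\Gamma'$ contains a factor $A_{x_j}$ or $B_{x_j}$ with $j\in\{3,6\}$. These terms are absorbed when $E$ is large.
\end{proof}

Choose a function $F=r^4\varphi$ on $\R^2$, where $r$ is the radius and $\varphi\geq0$ is a smooth function of the angle. We require that $\varphi$ vanishes exactly in the directions $(1,0)$, $(0,1)$, $(-1,-1)$, and that $F(y,z)=y^2z^2$ on a conic neighbourhood of the closed positive quadrant. With $r,\varphi$ evaluated at $(x_{i-1},x_{i+1})$, put
\[
N_i=Y_i+|x_{i-1}\wedge x_{i+1}|+r\sqrt\varphi\,|v|.
\]

\begin{lemma}\label{lem:near}
There is a Lipschitz field $L$ on a neighbourhood of $\Lambda$ such that:
\begin{enumerate}
\item $|L-\Gamma_i|\lesssim\rho N$ at its points in the simplex with $x_i\geq2/5$, and $L(o_i)=\Gamma_i(o_i)$ for small $\delta$;
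\item for null $v$, $\St L\gtrsim N_i^2$ near $e_i$, and $\St L\gtrsim N^2$ near each other point of $\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $\kappa>0$ let
\[
V_i=d\Big(\sum_{j\text{ apart from }i}x_j^2/W+\kappa F(x_{i-1},x_{i+1})\Big).
\]
The first part has strain $\gtrsim Y_i^2$, by the computation in Lemma~\ref{lem:far}. In radial and angular components $v',v''$, the Hessian of $F$ is
\[
r^2\big(12\varphi v'^2+6\varphi'v'v''+(4\varphi+\varphi'')v''^2\big)\geq6r^2\varphi v'^2-Cr^2v''^2,
\]
because $\varphi'^2\lesssim\varphi$. For null $v$ we have $|rv''|=|x_{i-1}\wedge x_{i+1}|\lesssim Y_i$. Thus $\St V_i\gtrsim N_i^2$ on null directions.

Let $\zeta_i$ be a smooth cut-off, equal to $1$ for $x_i\geq3/4$ and to $0$ for $x_i\leq2/3$. For small $\varepsilon>0$, define near $[e_i,e_{i+1}]$
\[
L=L_i+\zeta_i(L_{i-1}-\Gamma_i+\varepsilon V_i)+\zeta_{i+1}(L_{i+1}-\Gamma_{i+1}+\varepsilon V_{i+1}).
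\]
The two definitions near a vertex coincide.

{\it 1.} Where $x_0\geq2/5$, the quantities $bq,x_2,\dots,x_6$ are $O(\rho)$, and $b\,dq,v_2,\dots,v_6$ are $O(N)$. With \eqref{eq:rho}, this shows that every term of $L_0-\Gamma_0$ is $O(\rho N)$. The same holds for $L_7-\Gamma_0$ by symmetry, and for $V_0$ wherever $F=x_7^2x_1^2$. All three fields vanish at $o_0$.

{\it 2.} Near $e_i$, the negative terms in Lemma~\ref{lem:edge} are $o(Y_i^2)$, and $\varepsilon\St V_i$ absorbs them.

Consider now an interior point of $[e_0,e_1]$. Near it, $|v|\lesssim|\varrho|+\sum_{j=2}^7|v_j|$. The identities $f\varrho=aA_f+bB_f$ and $(a+b)\wedge f=B_f-A_f$ then give
\[
N\asymp\sum_{j=2}^7(|v_j|+|x_j||v|)\asymp\sum_f(|A_f|+|B_f|).
\]
So $\St L_0\gtrsim N^2$, uniformly near compact parts of the open edge.

The field $\varepsilon\zeta_0V_0$ has strain at least $\varepsilon\,d\zeta_0(v)V_0(v)=O(\varepsilon N^2)$. This error occurs only near a fixed compact part of the open edge, so it is absorbed for small $\varepsilon$.

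It remains to treat $\zeta_0(L_7-\Gamma_0)$. By symmetry, we may instead look at $\zeta_0(L_0-\Gamma_0)$ near an interior point of $[e_7,e_0]$. There $b=O(\rho)$ and $db=O(N)$, which improves the bound in item {\it 1} to $L_0-\Gamma_0=O(\rho^2N)$. By \eqref{eq:rho} and Lemma~\ref{lem:edge}, the strain of the product is at least $-C\rho N^2$. This is absorbed close to the edge. The terms with $\zeta_1$ are treated in the same way.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:oct}]
For $x\in K_\delta$, the point $\tilde x$ with $\tilde x_i=(x_i+2\delta)/(1+16\delta)$ lies in the open simplex, and $\theta(\tilde x)=\theta(x)/(1+16\delta)$. Put $\tilde G(x)=G(\tilde x)$ and $\tilde N(x,v)=N'(\tilde x,v)$. Where $\rho\geq\delta^{1/2}$, \eqref{eq:rho} gives $\delta|v|\lesssim\rho N$ and $\delta|v|\lesssim\delta^{1/2}N$. So $\rho$ and $N$ have comparable values at $x$ and $\tilde x$ there, and $\St\tilde G+\theta^2\gtrsim N^2+\tilde N^2$.

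Let $k:\R\to[0,1]$ be smooth, equal to $0$ up to $1/4$ and to $1$ from $1/2$ on. Then $k'^2\lesssim1-k$. Define
\[
\chi=k(\log\rho/\log\delta),\qquad\Psi=\chi L+(1-\chi)\tilde G .
\]
We check the zone $\delta^{1/2}\leq\rho\leq\delta^{1/4}$, with constants independent of $\delta$.

First, $\St L\gtrsim N^2$ there, for null $v$. Indeed, near $e_i$ we have $N\lesssim N_i$ unless $x_{i-1},x_{i+1}<0$, because $F\gtrsim x_{i-1}^2x_{i+1}^2$ outside that quadrant. Inside it, $N\lesssim Y_i+\delta|v|$, and $\rho\geq\delta^{1/2}$ forces $\delta|v|\lesssim Y_i$.

Second, $|L-\tilde G|\lesssim\rho(N+\tilde N)$. This follows by comparing both fields with $\Gamma_i$ at $\tilde x$, since $L$ is Lipschitz. Hence, for null $v$,
\[
\St\Psi\geq cN^2+c(1-\chi)\tilde N^2-\frac{C}{|\log\delta|}\sqrt{1-\chi}\;N(N+\tilde N)\geq\frac c2N^2
\]
when $\delta$ is small.

Near $\Lambda$ the form $\theta$ is bounded away from zero, so every $v$ is within $C|\theta(v)|$ of a null direction. Thus, locally on $K_\delta$, the required inequality holds with $\omega$ a positive multiple of $N^2$, or of $N_i^2$ near $[o_i,e_i]$. On their respective parts of $K_\delta$, these functions vanish only at tight pairs. A partition of unity gives $\omega$. The values at $o_i$ and $\xi$ come from Lemma~\ref{lem:near}.
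\end{proof}

\section{On extensions to the whole space}

Call a field $g$ on $\R^n$ \emph{regular} if it is $C^\infty$, satisfies $0<|g|\leq g(e)$ for a fixed vector $e$, and has $\St g(x,v)>0$ whenever $g(v)=0$ and $v\neq0$. Along a line, $g(v)$ then has positive derivative at each of its zeros. Hence
\begin{equation}\label{eq:strict}
y\neq x,\quad\inner{y-x}{g(x)}\geq0\quad\Longrightarrow\quad\inner{y-x}{g(y)}>0 .
\end{equation}

Among the lists of nineteen pairs in $\R^9\times\R^9$, let $\E_{\min}$ consist of those contained in a regular field, and $\E_{\max}$ of those which extend to $\R^9$. We identify $\R^9$ with $Z\times\R$, where $Z=H\times\R$, and use coordinates $z=(x,s)$ and $\tau$.

\begin{lemma}\label{lem:lin}
Let $\Omega\subset Z$ be compact and convex with interior, and let $z_1,\dots,z_r\in\Omega$. Let $G$ be a Lipschitz field on $\Omega$ with $\St G\geq c|v|^2-C\theta(v)^2$, $c>0$. For every large $M$ there is a regular field $g$, with $e$ a positive multiple of $e_\tau$, such that
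\[
g(z_k,0)=d\tau+\theta(z_k)+G(z_k)/M\quad\text{for all }k.
\]
\end{lemma}
\begin{proof}
Compose $G$ with a slight contraction towards an interior point, mollify, and restore the values at the $z_k$ by a $C^1$-small correction. We may thus assume that $G$ is smooth near $\Omega$ and satisfies the inequality there, with other constants. Choose a smooth $f$ on $Z$, with bounded gradient and positive definite Hessian, such that $f<0$ on $\Omega$ and $\{f\leq2\}$ is a compact subset of that neighbourhood.

Put $G'=G+(2C+c)h(\tau)\,d\tau+k(\tau)\,d|z|^2$. Here $h$ is smooth, bounded, non-decreasing, and $h(\tau)=\tau$ on $[-R,R]$. The smooth function $k\geq0$ vanishes at $0$ and equals a large constant for $|\tau|\geq R$. For large $R$ we can make $k'$ arbitrarily small. Treating $|\tau|\leq R$ and $|\tau|\geq R$ separately, we obtain
\[
\St G'\geq c'|v|^2-C'(\theta+d\tau)(v)^2\quad\text{on }\{f\leq2\}\times\R .
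\]

Let $\zeta$ be a cut-off on $Z$, equal to $1$ on $\{f\leq1\}$ and supported in $\{f<2\}$. Let $\Theta=C_1\int_0^{\max(f,0)}e^{-1/t}\,dt$, with $C_1$ so large that $\St(d\Theta+\zeta\theta)$ is positive definite on $\{1\leq f\leq2\}\subset Z$. Note that $d\Theta^2\lesssim\St\,d\Theta$ on $\{f\leq1\}$. Define
\[
g=d\tau+d\Theta+\zeta\,(\theta+G'/M).
\]
For large $M$ this field is bounded and $g(e_\tau)\geq1/2$. So, if $g(v)=0$, then $|v|$ is comparable to the norm of its $Z$-component, and $\St g>0$ where $f\geq1$, for $v\neq0$. Where $f\leq1$ we have $(\theta+d\tau)(v)=-d\Theta(v)-G'(v)/M$, whence
\[
\St g\geq(1-C''/M)\,\St\,d\Theta+(c'-C''/M^2)|v|^2/M>0 .\qedhere
\]
\end{proof}

\subsection{A family of operators}

Let $0<\mu<\mu_0$ and $\delta=\mu/(1-\mu)^2$, where $\mu_0$ is a rational number so small that Proposition~\ref{pro:oct} applies. Put $J(r)=1-(1-\mu)r$ and $\beta=(1-\mu)/J(\frac12)$. For $0<t<1$, $\varepsilon>0$ and $m\in\R$, consider ten points $z\in Z$ with linear forms $z^*$:
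\begin{equation}\label{eq:data}
\begin{aligned}
z&=(o_i,0),& z^*&=m\Gamma_i(o_i)+\varepsilon^3dx_i\qquad(i\in\Z/8\Z),\\
z&=(\xi,1),& z^*&=m\Gamma_0(\xi)+ds+(\beta+\varepsilon^2)\,dx_1,\\
z&=(\xi,t),& z^*&=m\Gamma_0(\xi)+t\,ds+(\beta t^2-\varepsilon^2)\,dx_1 .
\end{aligned}
\end{equation}
Let $T=T(\mu,t,\varepsilon,m,M)$ consist of the ten pairs $\big((z,0),\ d\tau+\theta(z)+z^*/M\big)$.

An operator supported in a hyperplane has degenerate extensions, and we exclude them with nine more pairs. Let $\mathcal B$ be the set where all of $|x_i|,|s|,|\tau|$ are at most $2$. A \emph{frame} is a list of nine pairs $(b_k,b_k^*)$ such that, for every $Y\in\mathcal B$, we have $\inner{Y-b_k}{b_k^*}>0$ and the vectors $Y-b_k$ form a basis in which $e_\tau$ has positive coordinates. If a quasimonotone operator contains a frame, all its non-zero values on $\mathcal B$ are positive on $e_\tau$.

\begin{lemma}\label{lem:yes}
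Suppose that $t$ is not a power of $\mu^8$. For every small $\varepsilon$ there is $m$ such that, for all large $M$, $T$ followed by a suitable frame belongs to $\E_{\min}$.
\end{lemma}
\begin{proof}
We construct a smooth field $G_0=s\,ds+U(x,s)$ on $\Omega=K_\delta\times[-1,1]$, where $U(x,s)$ is a form on the directions of $H$. Its strain is positive at every $(v,\dot s)\neq0$ with $(x,v)$ tight, provided that
\begin{equation}\label{eq:hj}
\St_xU(x,s,v)>\tfrac14\big(\partial_sU(v)\big)^2\quad\text{for tight }(x,v),\ v\neq0 .
\end{equation}

Choose a smooth $f:(0,\infty)\to[0,1]$ with $f(\mu^8\sigma)=f(\sigma)$, $f(1)=0$ and $f(t)=1$. Choose a smooth non-decreasing $k$, equal to $0$ for $s\leq t/2$ and to $1$ for $s\geq t$. At the point $(1-r)e_i+re_{i+1}$, $0\leq i\leq7$, we prescribe $U(e_{i+1}-e_i)=u_i(r,s)$, where
\[
u_i=\frac{(1-\mu)s^2}{J(r)}+\varepsilon^2\chi_i+\varepsilon^3(r-\tfrac12),\qquad\chi_i=1-2k(s)f\Big(\frac{sJ(1/2)}{\mu^iJ(r)}\Big).
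\]
For small $\varepsilon$,
\[
\partial_ru_i-\tfrac14(\partial_su_i)^2=\varepsilon^3+2\varepsilon^2(1-\mu)sk'f/J-\tfrac14\varepsilon^4(\partial_s\chi_i)^2>0 .
\]
At the point $(1-r)o_i+re_i$ we prescribe $U(e_i-o_i)=w(r,s)$, where
\[
w=-\frac{s^2}{r+\alpha}-\frac{r\alpha s^2}{1+\alpha}+\delta\varepsilon^3(r-2).
\]
Then $\partial_rw-\frac14(\partial_sw)^2=\delta\varepsilon^3+O(\alpha)$, which is positive for small $\alpha>0$.

The prescriptions are compatible at $e_i$. Indeed, $e_i-o_i=\delta\big((e_{i+1}-e_i)-(e_i-e_{i-1})\big)$, and
\[
w(1,s)=-s^2-\delta\varepsilon^3=\delta\big(u_i(0,s)-u_{i-1}(1,s)\big).
\]
To obtain a smooth $U$ near $e_i$, start with a form which depends only on $s$ and has these three values. For each of the three bars, add the increment of its prescribed function, times a form which is $1$ on that bar and $0$ on a second one. In the increment, read the parameter $r$ through an affine function constant on the third bar. A partition of unity in $x$ then gives a global $U$ satisfying \eqref{eq:hj} along the bars.

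For the remaining directions at $e_i$, add
\[
\sqrt\gamma\;\zeta(x)\;d\sqrt{x_{i-1}^2+x_{i+1}^2+\gamma^2},
\]
where $\zeta$ is a fixed cut-off around $e_i$ whose support avoids $\xi$ and the $o_j$. Its strain is at least $-C\sqrt\gamma|v|^2$ everywhere, and equals $(v_{i-1}^2+v_{i+1}^2)/\sqrt\gamma$ at $e_i$. For small $\gamma$, \eqref{eq:hj} follows.

At the ten points \eqref{eq:data}, the form $m\Psi+G_0$ agrees with $z^*$ along the bar and along the $s$-axis, and the difference does not depend on $m$. We remove it by adding bump functions times forms vanishing on that bar. This does not affect \eqref{eq:hj}.

By compactness, $m\omega+\St G_0$ is bounded below by a positive constant on unit directions, for large $m$. So Lemma~\ref{lem:lin} applies to $m\Psi+G_0$ and gives a regular field $g\supset T$. Finally, let $c_k$ be the vertices of a simplex around the origin of $Z\cong\R^8$, and put $b_k=(Rc_k,-R^2)$. Since $|g|\lesssim g(e_\tau)$, the pairs $(b_k,g(b_k))$ form a frame for large $R$.
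\end{proof}

\begin{lemma}\label{lem:no}
Let $t=\mu^{8k}$ with $k\geq1$, let $\varepsilon<1/(16k)$ and $m\in\R$. For all large $M$, there is no frame whose union with $T$ extends to $\R^9$.
\end{lemma}
\begin{proof}
Suppose that $S$ is such an extension. No neighbourhood or threshold below will depend on $S$ or on the frame. The function $[P,Y]=\inner{Y-P}{d\tau+\theta(P)}$ is antisymmetric and affine in each variable. Put
\[
X_n=(e_n,\mu^n/J(\tfrac12),0),\qquad O_n=(o_n,0,0),\qquad d_n=X_{n+1}-X_n .
\]
By the choice of $\delta$, we have $d_n=d_{n-1}+(X_n-O_n)/\delta$. Also, $[X_n,X_{n+1}]=[X_n,O_n]=0$, while $[X_{n-1},O_n]\neq0$.

We construct points $Q_n$, independent of $M$, with $X_{n+1}-Q_n$ a positive multiple of $d_n$. We also construct affine functions $f_n=[Q_n,\cdot\,]+O(1/M)$ such that
\begin{equation}\label{eq:slope}
f_n(Q_n)=0,\qquad df_n(d_n)=(\varepsilon^2-2n\varepsilon^3)/M+O(M^{-2}),
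\end{equation}
and such that each point of $(X_n,X_{n+1}]$ has a neighbourhood where, for all large $M$,
\begin{equation}\label{eq:virt}
f_n(Y)>0,\quad y^*\in S(Y)\quad\Longrightarrow\quad\inner{Q_n-Y}{y^*}\leq0 .
\end{equation}
For $n=0$, take $Q_0=(\xi,1,0)$, the midpoint of $[X_0,X_1]$, and the affine function of its pair in $T$.

For the inductive step, write $d_{n-1}=c(X_n-Q_{n-1})$ with $c>0$, and let $h$ be the affine function of the pair of $T$ at $O_n$. Since $[Q_{n-1},O_n]\neq0$, we have $\gamma:=-f_{n-1}(O_n)/h(Q_{n-1})=1+O(1/M)$. Set
\[
Q_n=\frac{c\delta Q_{n-1}+O_n}{c\delta+1},\qquad f_n=\frac{c\delta f_{n-1}+\gamma h}{c\delta+1}.
\]
Then $f_n(Q_n)=0$ and $d_n=(c+1/\delta)(X_n-Q_n)$. Therefore
\[
df_n(d_n)=df_{n-1}(d_{n-1})+\gamma h(X_n)/\delta .
\]
As $h(X_n)=-2\delta\varepsilon^3/M$, this gives \eqref{eq:slope}.

Suppose that \eqref{eq:virt} fails at $(Y,y^*)$, with $Y$ close to a given point of $(X_n,X_{n+1}]$. The limit of $f_{n-1}-\gamma h$ as $M\to\infty$ vanishes at $X_n$ but not at $Q_n$. So $f_{n-1}-\gamma h$ has a zero $X'$ on $(Q_n,Y)$ close to $X_n$. At this point,
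\[
f_{n-1}(X')=\gamma h(X')=f_n(X')>0,\qquad\inner{X'-Y}{y^*}>0 .
\]
The three functions $f_{n-1}$, $h$ and $\inner{\cdot-Y}{y^*}$ remain positive at $X''=X'-\sigma e_\tau$, for small $\sigma>0$. By the inductive hypothesis and quasimonotonicity, a non-zero $x^*\in S(X'')$ is non-positive on $Q_{n-1}-X''$, $O_n-X''$ and $Y-X''$. Since $X'\in\co\{Q_{n-1},O_n,Y\}$, we obtain $\inner{e_\tau}{x^*}\leq0$, which the frame forbids. This completes the induction.

Now take $n=8k$ and the pair $(Y,y^*)\in T$ at $Y=(\xi,t,0)$, the midpoint of $[X_n,X_{n+1}]$. By \eqref{eq:slope}, $f_n(Y)>0$ for large $M$. But $\inner{d_n}{y^*}=-\varepsilon^2/M$, so $\inner{Q_n-Y}{y^*}>0$. This contradicts \eqref{eq:virt}.
\end{proof}

\begin{theorem}\label{teo:B}
Let $\E$ be any set with $\E_{\min}\subset\E\subset\E_{\max}$. Then $\Z$ is first-order definable in $(\R,+,\cdot,<,\E)$. In particular, $\E$ is not semialgebraic, nor definable in any o-minimal expansion of the real field.
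\end{theorem}
\begin{proof}
The entries of $T$ are rational functions of its parameters, and being a frame is a first-order property. Consider the formula
\[
\forall\varepsilon_0>0\ \ \exists\varepsilon\in(0,\varepsilon_0)\ \ \exists m\ \ \forall M_0>0\ \ \exists M>M_0\ \ \exists\text{ a frame }\mathcal F:\quad(T,\mathcal F)\in\E .
\]
By Lemmas~\ref{lem:yes} and~\ref{lem:no}, for $0<\mu<\mu_0$ and $0<t<1$ it fails exactly when $t$ is a power of $\mu^8$. Hence
\[
D=\{(a,a^k):0<a<\mu_0^8,\ k\geq1\}
\]
is definable. Near each of its points $(a,t)=(a,a^k)$, the set $D$ is the graph of a function with derivative $kt/a$. Derivatives are first-order definable, so the set of exponents $k$ is definable. Finally, an infinite discrete subset of $\R$ is not definable in an o-minimal structure.
\end{proof}

\begin{corollary}
For every $k$, there is a properly quasimonotone operator with at most nineteen pairs which extends to every set of $k$ points of $\R^9$, but not to $\R^9$.
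\end{corollary}
\begin{proof}
The lists with the first two properties form a semialgebraic set, which contains $\E_{\min}$ by \eqref{eq:strict}. By Theorem~\ref{teo:B}, it is not contained in $\E_{\max}$.
\end{proof}

\subsection{The weak axiom of revealed preference}

An \emph{observation} is a pair $(p,x)\in\R^n_{++}\times\R^n_+$ with $p\cdot x=1$, and a \emph{demand function} assigns one to each price in a given set. The \emph{weak generalized axiom} requires that $p\cdot x'\leq1$ imply $p'\cdot x\geq1$. It says exactly that the pairs $(p,-x)$ form a pseudomonotone operator. Samuelson's \emph{weak axiom} requires a strict conclusion when $x\neq x'$.

\begin{corollary}\quad
\begin{enumerate}
\item It is undecidable whether a given rational polytope of prices carries a demand function which, together with given rational observations, obeys the weak generalized axiom.
\item For either axiom, the lists of nineteen observations of nine goods which come from a demand function on $\R^9_{++}$ obeying it form a set from which $\Z$ is definable.
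\end{enumerate}
\end{corollary}
\begin{proof}
Consider operators whose values satisfy $0<|x^*|\leq\inner{e}{x^*}$. A linear change of coordinates puts all such $-x^*$ in the open positive orthant, and a translation puts any given bounded set of points there. Positive rescaling of the values then gives $p\cdot x=1$. These operations preserve pseudomonotonicity and \eqref{eq:strict}.

{\it 1.} In Lemma~\ref{lem:real}, such a vector $e$ can be computed for $T$ and all the fields $G+d\tau$ at once. So the claim follows from the proof of Theorem~\ref{teo:A}.

{\it 2.} Let $\E$ be the set of lists which an affine isomorphism and positive rescalings turn into pairs $(p,-x)$ coming from such a demand function. It is definable from the set in the statement, and it contains $\E_{\min}$.

Given a list in $\E$, restrict the corresponding field to a compact convex set containing its points. Outside that set use $y-\pi(y)$, where $\pi$ is the metric projection. The result is quasimonotone and nowhere zero. Thus $\E\subset\E_{\max}$, and Theorem~\ref{teo:B} applies.
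\end{proof}

\end{document}
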